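# Undersmoothing can make the minimum contrast single-index estimator efficient when no weight function does

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum contrast estimator of Li and Patilea depends on a bandwidth $h$ and a weight function $\omega$. We study how far these choices can improve its accuracy in single-index mean regression. We assume a smooth link, continuous covariates with an exponential moment and regular conditional densities, errors with bounded conditional moments and variance bounded away from zero, and an analytic weight such as the Gaussian. In the original bandwidth range, we find the least asymptotic variance over all weights in two models. In one of them it is an arbitrarily large multiple of the semiparametric efficiency bound. We then prove that when $1/n\ll h\ll(\ln n)/n$, the global minimizer of the unchanged contrast is asymptotically linear and normal, with an influence function that does not involve $\omega$. It is efficient if the index is uniform and the conditional variance is a function of the index, although this function is never estimated. The linear representation fails if $nh$ has a finite positive limit.

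*Keywords:* Kernel smoothing, Semiparametric efficiency, Single-index assumption, Small ball probabilities, Small bandwidth asymptotics

*2010 MSC:* 62G08, 62G20; 60G15

## 1. Introduction

A conditional moment restriction is equivalent to infinitely many unconditional ones, and the accuracy of an estimator depends on how these are weighted. A fixed quadratic form gives a simple criterion, but usually an inefficient one. Efficiency is then recovered by estimating a conditional variance or by inverting an estimated covariance operator. See [1, 3, 10, 13] for parametric restrictions, and [7, 8, 15] for efficient and weighted estimation in single-index models.

Li and Patilea [12] proposed a single-index estimator based on a fixed quadratic form, with weight function $\omega$. It needs no trimming and allows unbounded covariates. They proved asymptotic normality when $nh^4\to0$ and $nh^{3+a}\to\infty$ for some $a\in(0,1)$. They noted that the limit depends on $\omega$, and left this dependence for further study.

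In this paper we show that tuning $\omega$ can be of little help, while an extremely small bandwidth can remove the whole loss. We treat mean regression, under the smoothness and moment conditions of Assumption 1. In a heteroscedastic example, every weight has efficiency at most $4M/(1+M)^2$ in the range of [12], where $M$ is the ratio of the two values of the error variance. Our main result concerns the range $1/n\ll h\ll(\ln n)/n$. There the estimator has a different normal limit, which is free of $\omega$ and adapts to the conditional variance. In the example it is fully efficient.

The closest results on such bandwidths are the small bandwidth asymptotics of Cattaneo, Crump and Jansson [4], extended to convex pairwise difference estimators by Cattaneo, Jansson and Nagasawa [5]. In those works the degenerate part of a U-statistic is negligible when $nh\to\infty$ (for one-dimensional smoothing), and otherwise it adds variance. Here the parameter lies inside the kernel. The degenerate part is still negligible at each parameter value, yet it changes the influence function and can reduce the variance. The mechanism resembles approximate Bayesian computation. Li and Fearnhead [11] showed that, for finitely many summaries and a small tolerance, the posterior mean is as accurate as the maximum likelihood estimator based on the summaries, whatever distance is used. In our problem nothing is simulated or averaged, and there is a continuum of moments. We know of no earlier result of this kind for a kernel-based estimator.

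Section 2 describes the estimator and its usual limit. Section 3 contains the main result, and Section 4 the lower bounds over all weights. The assumptions and proofs are in the Appendix.

## 2. The framework

We observe $n$ independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$, $p\ge2$, with
$$Y=m(Z)+\varepsilon,\qquad Z=X^\top\beta_0,\qquad E(\varepsilon\mid X)=0,\qquad \sigma^2(X)=E(\varepsilon^2\mid X).$$
The first component of the index vector is set to 1. Let $q=p-1$ and let $W$ collect the last $q$ components of $X$. We write $\beta=\beta_0+(0,\theta^\top)^\top$, so that $X^\top\beta=Z+\theta^\top W$. The density of $Z$ is $f$. For a function $a$ of $X$, put $\bar a=a(X)-E\{a(X)\mid Z\}$. The arguments of $f$, $m'$ and $\sigma^2$ are often omitted.

The contrast of [12] is
$$\widehat Q_n(\theta)=\frac1{n^2}\sum_{i,j}\widehat g_i(\theta)\widehat g_j(\theta)\,\omega(X_i-X_j),\qquad \widehat g_i(\theta)=\frac1n\sum_k(Y_i-Y_k)K_{ik}(\theta),$$
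where $K_{ik}(\theta)=h^{-1}K\{(X_i-X_k)^\top\beta/h\}$. Let $\widehat\theta$ be any measurable global minimizer over $\beta\in\mathcal B$, a compact set. Thus $\widehat\theta$ is the estimation error. Define
$$D(x)=-E\{fm'\,\bar W\,\omega(x-X)\},\qquad J_\omega=-E(fm'\,W\bar D^\top),$$
$$V_\omega=J_\omega^{-1}E(f^2\sigma^2\bar D\bar D^\top)J_\omega^{-1}.\tag{1}$$

**Proposition 1.** *Under Assumption 1, if $nh^4\to0$ and $nh^3\to\infty$, then $\sqrt n\,\widehat\theta\rightsquigarrow\mathcal N_q(0,V_\omega)$.*

Asymptotic normality in this range is essentially due to [12]. We derive it again for two reasons. Our assumptions allow a discontinuous $f$. Moreover, the variance printed in the accepted manuscript of [12] has $2D$ where the middle factor of (1) has $\bar D$.

## 3. The estimator with a very small bandwidth

Define
$$v(X)=\sigma^2(X)+E(\sigma^2\mid Z),\qquad \psi(X)=\frac{m'(Z)}{v(X)}\left\{W-\frac{E(W/v\mid Z)}{E(1/v\mid Z)}\right\},$$
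and let $J_*=E(fv\,\psi\psi^\top)$. Put
$$U_n=J_*^{-1}\frac1{\sqrt n}\sum_{i=1}^nf(Z_i)\psi(X_i)\varepsilon_i,\qquad V_*=J_*^{-1}E(f^2\sigma^2\psi\psi^\top)J_*^{-1}.$$
None of these quantities involves $\omega$ or $K$.

**Proposition 2.** *Let Assumption 1 hold.*

*(i) If $nh\to\infty$ and $nh/\ln n\to0$, then*
$$\sqrt n\,\widehat\theta=U_n+o_P(1)\rightsquigarrow\mathcal N_q(0,V_*).$$

*(ii) If $nh$ has a limit in $(0,\infty)$, this representation fails. More precisely,*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\Pr(|\sqrt n\,\widehat\theta-U_n|\le\delta)=0.$$

When $\sigma^2$ is a function of $Z$, the semiparametric efficiency bound [15] is $V_{\rm eff}=\{E(m'^2\bar W\bar W^\top/\sigma^2)\}^{-1}$. In that case $\psi\varepsilon$ is half the efficient score, and the only remaining loss comes from the factor $f$.

**Corollary 3.** *Under the conditions of Proposition 2(i), suppose that $\sigma^2$ is a function of $Z$ and that $0<f_-\le f(Z)\le f_+$ almost surely. Then*
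$$V_{\rm eff}\le V_*\le\frac{(f_-+f_+)^2}{4f_-f_+}\,V_{\rm eff}.$$
*In particular, if $Z$ is uniform, the estimator is efficient for every weight allowed by Assumption 1.*

Here is an informal explanation of Proposition 2. The function $\{n\widehat Q_n(t/\sqrt n)\}^{1/2}$ behaves like the Hilbert norm of
$$S+Dt+(nh)^{-1/2}R\{t/(\sqrt n\,h)\},$$
where $S$ is the usual Gaussian term and $R$ is a stationary noise. The minimization inspects about $n^{q/2}$ nearly independent values of $R$. When $nh\ll\ln n$, some of them almost cancel $S+Dt$. The minimizer lies where such a cancellation is most probable, that is, where $S+Dt$ is smallest in the Mahalanobis norm of the noise. The location of that minimum does not depend on $\omega$, and the covariance of the noise carries the conditional variance. In effect, the search inverts a covariance operator.

The result is asymptotic and concerns the global minimizer of a very rough criterion. We make no claim about finite samples or local search algorithms. Nor do we treat conditional law models, or bandwidths between the ranges of Propositions 1 and 2.

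## 4. Illustrations and lower bounds

Take $p=2$, $\beta_0=(1,0)^\top$ and $m(z)=z$. Let $Z$, $W$ and $\varepsilon/\sigma(Z)$ be independent, the last two being standard normal. The infima below are over all weights allowed by Assumption 1.

**Proposition 4.** *(a) Let $Z$ be uniform on $[-1,1]$, with $\sigma^2(z)=1$ for $z\le0$ and $\sigma^2(z)=M\ge1$ for $z>0$. Then*
$$\inf_\omega V_\omega=\frac{1+M}2,\qquad V_*=V_{\rm eff}=\frac{2M}{1+M}.$$

*(b) Let $Z$ be standard normal and $\sigma^2=1$. Then*
$$\inf_\omega V_\omega=V_*=2/\sqrt3,\qquad V_{\rm eff}=1.$$

The lower bounds hold for the expression (1) with any real continuous positive definite $\omega$ such that $J_\omega>0$. They apply even to a weight chosen with full knowledge of the model.

In (a), reducing the bandwidth divides the best available variance by $(1+M)^2/(4M)$, which is unbounded. In (b), no weight has efficiency above $\sqrt3/2$, and the undersmoothed estimator reaches this ceiling with any admissible weight. We do not assert that $V_*\le V_\omega$ in every model.

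## 5. Appendix

**Assumption 1.**

1. $\mathcal B=\{1\}\times\mathcal B'$, where $\mathcal B'$ is compact and contains the last $q$ components of $\beta_0$ in its interior. No other $\beta\in\mathcal B$ satisfies $E(Y\mid X)=E(Y\mid X^\top\beta)$ almost surely.
2. The link has a bounded Lipschitz derivative on $\mathbb R$, and $\Pr\{m'(Z)\ne0\}>0$. The variance $\sigma^2(X)$ is bounded away from zero, and $E(|\varepsilon|^k\mid X)$ is bounded for every $k$.
3. $|X|$ has an exponential moment. Given $W=w$, $Z$ has a density $f(\cdot\mid w)$ whose total variation is bounded uniformly in $w$. For unit vectors $u$, the variable $u^\top W$ has a density given $Z=z$ that is bounded uniformly in $u$ and $z$.
4. $\omega(x)=\int e^{i\xi^\top x}\nu(\xi)\,d\xi$, where $\nu$ is an even, positive probability density with an exponential moment.
5. $K$ is a symmetric probability density in the Schwartz class.

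Nondegenerate Gaussian covariates, Gaussian weights and the Gaussian kernel are allowed.

Put $L=\ln n$, $N=nh$, $b=\sqrt n\,h$ and $\mathcal T=\{t\in\mathbb R^q:|t|\le n^{1/10}\}$. Throughout, $\liminf N>0$ and $nh^4\to0$. The letters $c,C$ denote positive constants.

We write $O_\prec(u_n)$ for a variable whose $L^k$ norm is $O(n^\eta u_n)$ for all $k\ge1$ and $\eta>0$, uniformly in its parameters. A maximum of polynomially many such variables is again $O_\prec(u_n)$. The same holds for the suprema below, since the functions concerned have Lipschitz constants $O_\prec(n^C)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\omega$, and $\phi(x)=\omega(\cdot-x)$. The map $\phi$ is bounded and Lipschitz. Since $\nu>0$, $\mathcal H$ is dense in $L^2$ of every finite measure. With $\phi_i=\phi(X_i)$, we have $\widehat Q_n=\|G_n\|^2$, where
$$G_n(\theta)=n^{-2}\sum_{i,k}Y_i(\phi_i-\phi_k)K_{ik}(\theta).$$
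We regard $D$ as the linear map $t\mapsto t^\top D(\cdot)$ from $\mathbb R^q$ to $\mathcal H$. It is injective by the density of $\mathcal H$ and Assumptions 1.2–1.3, and $D^*D=J_\omega$. Define
$$A(X)=f(Z)[\phi(X)-E\{\phi(X)\mid Z\}],\qquad S_n=n^{-1/2}\sum_i\varepsilon_iA(X_i).$$

We identify $X$ with $(Z,W)$. Let $X'=(Z,W')$ be a conditionally independent copy of $X$ given $Z$, and let $\kappa=K*K$. Define self-adjoint operators $\Gamma(s)$, $s\in\mathbb R^q$, by
$$\langle a,\Gamma(s)a\rangle=E\big[f\sigma^2(X)\{a(X)-a(X')\}^2\kappa\{s^\top(W-W')\}\big],$$
and put $\Gamma=\Gamma(0)$. Since $\kappa$ is positive definite, there is a centered stationary Gaussian field $R$ in $\mathcal H$ with covariance $\Gamma(s)$. It has smooth paths because $s\mapsto\Gamma(s)$ is smooth in trace norm. Let $S$ be a centered Gaussian element with the covariance of $S_n$, independent of $R$, and put
$$\mathbb G(t)=S+Dt+N^{-1/2}R(t/b).$$

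### 5.1. Proofs

We use three lemmas, proved in Section 5.2.

**Lemma 5.** *With probability tending to one, $|\sqrt n\,\widehat\theta|\le n^{1/10}/2$. Uniformly on $\mathcal T$,*
$$\sqrt n\,G_n(t/\sqrt n)=S_n+Dt+N^{-1/2}R_n(t)+O(\sqrt n\,h^2)+O_\prec(h^{1/2}+n^{-1/5}).\tag{2}$$
*Here $R_n(t)=n^{-1/2}\sum_i\varepsilon_iB_i(t)$, the $B_i(t)$ depend only on the covariates, and both $B_i(t)$ and $R_n(t)$ are $O_\prec(1)$.*

*If $N\le L$, the conditional covariances of the variables $\langle a,S_n\rangle$, $\langle a,R_n(t)\rangle$, $\|a\|\le1$, $t\in\mathcal T$, given the covariates, differ by $O_\prec(n^{-2/5})$ from the covariances of $\langle a,S\rangle$, $\langle a,R(t/b)\rangle$.*

**Lemma 6.** *(a) $0\le\Gamma(s)\le\varrho(s)\Gamma$, where $\varrho(s)=\min\{C/|s|,\,1-c\min(|s|^2,1)\}$.*

*(b) For $l\ge2$, there is a subspace $\mathcal H_l$ of dimension at most $Cl^{2p}$ that is within distance $Ce^{-l}$ of every $\phi(x)$ with $|x|\le l$. The operator $\Gamma$ has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and $\lambda_j\le C\exp(-cj^{1/(2p)})$.*

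*(c) In the corresponding orthonormal eigenvectors $e_j$,*
$$Dt=\sum_j\lambda_j^{1/2}(d_j^\top t)e_j,\qquad S=\sum_j\lambda_j^{1/2}\zeta_je_j,$$
*and $I=\sum_jd_jd_j^\top$ is finite and positive definite. Almost surely, $\zeta_j^2=O(j)$ and the series $t_*=-I^{-1}\sum_jd_j\zeta_j$ converges. With $\tau_k(y)=-I^{-1}\sum_{j\le k}\lambda_j^{-1/2}\langle e_j,y\rangle d_j$, we have $\sup_nE|\tau_k(S_n)-U_n|^2\to0$ as $k\to\infty$.*

**Lemma 7.** *Suppose that $N/L\to0$. For $\mathcal A\subset\mathbb R^q$, let*
$$P_n(\mathcal A)=\Pr\Big\{\inf_{t\in\mathcal T\cap(t_*+\mathcal A)}\|\mathbb G(t)\|\le\inf_{t\in\mathcal T}\|\mathbb G(t)\|+n^{-1/100}\Big\}.$$

*(i) If $N\to\infty$, then $P_n(\{|u|\ge\delta\})\to0$ for every $\delta>0$.*

*(ii) If $N$ has a limit in $(0,\infty)$, then $\lim_{\delta\to0}\limsup_nP_n(\{|u|\le\delta\})=0$.*

**Proof of Proposition 1.** The right side of (2) is $S_n+Dt+o_P(1)$, uniformly on $\mathcal T$, and $\|S_n\|=O_P(1)$. Hence $\sqrt n\,\widehat\theta=-J_\omega^{-1}D^*S_n+o_P(1)$. Finally, $D^*S_n=n^{-1/2}\sum_i\varepsilon_if(Z_i)\bar D(X_i)$. ∎

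**Proof of Proposition 2.** We transfer Lemma 7 to the sample by the soft-maximum comparison method; see [6], and [9] for maxima of U-statistics.

Fix $\delta\in(0,1/8)$ and $k$. Put $\eta=1/100$, $\widehat t=\sqrt n\,\widehat\theta$ and $\mathcal T'=\mathcal T\cap n^{-3}\mathbb Z^q$. Let $P$ be the orthogonal projection on the span of $\mathcal H_{L^2}$ and $e_1,\dots,e_k$. Its rank is $d=O(L^{4p})$. Define
$$y_t=P\{S_n+Dt+N^{-1/2}R_n(t)\},\qquad\tau=\tau_k(S_n).$$

With probability tending to one, $\max_i|X_i|\le L^2$, and then $\|G_n-PG_n\|\le Ce^{-L^2}h^{-1}\max_i|Y_i|$. The map $t\mapsto\sqrt nG_n(t/\sqrt n)$ has Lipschitz constant $O_\prec(n^2)$. By Lemma 5, the point $t^\circ\in\mathcal T'$ nearest to $\widehat t$ therefore satisfies
$$\|y_{t^\circ}\|\le\min_{\mathcal T'}\|y_t\|+o_P(n^{-\eta}).\tag{3}$$

Let $\chi:\mathbb R^q\to[0,1]$ be smooth, equal to 1 on $\{|u|\le2\delta\}$ and to 0 on $\{|u|\ge3\delta\}$. Set
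$$\Delta=\min_{\mathcal T'}\{\|y_t\|+\chi(t-\tau)\}-\min_{\mathcal T'}\|y_t\|.$$
Define $\Delta^G$ in the same way from $S$ and $R(t/b)$. By Lemma 6(b), $E\|\mathbb G(t)-P\mathbb G(t)\|^2\le Ce^{-cL^2}$ on $\mathcal T$, so the projection is negligible on $\mathcal T'$. The discretization is negligible by (7) below. Thus, in case (i), Lemma 7 gives
$$\liminf_n\Pr(\Delta^G\ge n^{-\eta}/2)\ge\Pr\{|\tau_k(S)-t_*|\le\delta\}.\tag{4}$$

We now smooth $\Delta$. With $\varkappa=n^{2\eta}$, replace $\|y\|$ by $(\|y\|^2+\varkappa^{-2})^{1/2}$, and each $\min_tx_t$ by $-\varkappa^{-1}\ln\sum_te^{-\varkappa x_t}$. The resulting $\widetilde\Delta$ is within $CL/\varkappa=o(n^{-\eta})$ of $\Delta$. Let $\Phi=g(n^\eta\widetilde\Delta)$, where $g$ is smooth and nondecreasing, equal to 0 below $1/8$ and to 1 above $1/4$.

Regard $\Phi$ as a function of the coordinates of $PS_n$ and of $PR_n(t)$, $t\in\mathcal T'$. The absolute partial derivatives of order $j\le3$ of the soft minimum sum to at most $C\varkappa^{j-1}$. Each of its arguments depends on at most $2d$ coordinates, with derivatives of order $j$ bounded by $C\varkappa^{j-1}$. By the chain rule, the absolute partial derivatives of $\Phi$ of order $j\le3$ sum to at most $C(n^\eta\varkappa d)^j=O(n^{1/10})$.

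Given the covariates, the vector of coordinates is $n^{-1/2}\sum_i\varepsilon_i\Xi_i$, with $\max_i\|\Xi_i\|_\infty=O_\prec(1)$. Replace the $\varepsilon_i$ one at a time by centered normal variables with the same conditional variances. By Taylor's formula, this changes the conditional mean of $\Phi$ by $O_\prec(n^{1/10-1/2})$.

Next, interpolation between two centered Gaussian vectors changes the mean of $\Phi$ by at most the largest difference of covariances times the bound on the sum of second derivatives. By Lemma 5, passing to $S$ and $R(t/b)$ costs $O_\prec(n^{1/10-2/5})$. Hence
$$\Pr(\Delta\ge n^{-\eta}/10)\ge\Pr(\Delta^G\ge n^{-\eta}/2)-o(1).\tag{5}$$

If $|\widehat t-\tau|>4\delta$, then $\chi(t^\circ-\tau)=0$, and (3) bounds $\Delta$ by $o_P(n^{-\eta})$. From (4) and (5),
$$\limsup_n\Pr(|\widehat t-\tau|>4\delta)\le\Pr\{|\tau_k(S)-t_*|>\delta\}.$$
Letting $k\to\infty$ and using Lemma 6(c) proves (i).

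For (ii), repeat the argument with $1-\chi$ in place of $\chi$. It gives
$$\limsup_n\Pr(|\widehat t-\tau|\le\delta)\le\limsup_nP_n(\{|u|\le4\delta\})+\Pr\{|\tau_k(S)-t_*|>\delta\}.$$
Let $k\to\infty$, and then $\delta\to0$. ∎

**Proof of Corollary 3.** Put $s=m'\bar W/\sigma$ and change coordinates so that $E(ss^\top)$ is the identity $\mathrm{Id}$. With $J=E(fss^\top)$, we have $V_*=J^{-1}E(f^2ss^\top)J^{-1}$. The Cauchy–Schwarz inequality gives $V_*\ge\mathrm{Id}$. For the upper bound, which is Kantorovich's inequality, use $f^2\le(f_-+f_+)f-f_-f_+$ to get
$$V_*\le(f_-+f_+)J^{-1}-f_-f_+J^{-2}\le\frac{(f_-+f_+)^2}{4f_-f_+}\,\mathrm{Id}.\qquad∎$$

**Proof of Proposition 4.** Both models satisfy Assumptions 1.1–1.3; identification holds because $X$ has a density. The values of $V_*$ and $V_{\rm eff}$ follow from the definitions, with $Ef^2/(Ef)^2=2/\sqrt3$ in (b).

(a) The law of $X$ is symmetric, and $f$ and $\omega$ are even. So $D$ and $\bar D$ are odd functions of $x$, and $E(\sigma^2\bar D^2)=\frac{1+M}2E\bar D^2$. Since $f$ is constant on the support,
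$$V_\omega=\frac{1+M}2\,\frac{E\bar D^2}{\{E(W\bar D)\}^2}\ge\frac{1+M}2.$$

(b) For $k=1,2$,
$$c_k(\xi):=E\{f^kW\sin(\xi^\top X)\}/Ef^k=\xi_2\exp\{-\xi_2^2/2-\xi_1^2/(2k+2)\}.$$
By symmetry, $-D(x)=(Ef)\int\sin(\xi^\top x)c_1(\xi)\,\nu(d\xi)$, where $\nu$ is the spectral measure of $\omega$. Hence
$$-E(f^kW\bar D)/Ef^k=(Ef)\int c_1c_k\,d\nu.$$
Since $c_1c_2\ge c_1^2$, we obtain $-E(f^2W\bar D)\ge J_\omega Ef^2/Ef$. Also, $\{E(f^2W\bar D)\}^2\le Ef^2\,E(f^2\bar D^2)$. Thus $V_\omega\ge Ef^2/(Ef)^2$.

In both models, take $\omega(x)=\exp(-a|x|^2/2)$ and let $a\to0$. Then $D(X)/a\to-(Ef)W$ in $L^2$, so $V_\omega$ tends to the lower bound. ∎

### 5.2. Auxiliary results

**Proof of Lemma 5.** We use two moment inequalities in Hilbert space [16], for $k\ge2$.

- If $U$ is a function of the observations and $U^{(j)}$ does not depend on the $j$th, Burkholder's inequality gives $\|U-EU\|_{L^k}\le C_k\sqrt n\max_j\|U-U^{(j)}\|_{L^k}$.
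- Rosenthal's inequality bounds the $L^k$ norm of a sum of independent centered terms by $C_k$ times the sum of its $L^2$ norm and the $L^k$ norm of its largest term.

Assumption 1.3 implies that $f(\cdot\mid w)\le C$ and
$$\int|f(z+x\mid w)-f(z\mid w)|\,dz\le C|x|.\tag{6}$$
We write $W_{ik}=W_i-W_k$ and use the identity
$$E\{g(X_1,(Z_1,W_2))f(Z_1\mid W_2)\}=E\{f(Z)g(X,X')\}.$$
Split $G_n=G_n^m+G_n^\varepsilon$ according to $Y_i=m_i+\varepsilon_i$, where $m_i=m(Z_i)$.

*The regression part.* By symmetry, $G_n^m=(2n^2)^{-1}\sum_{i,k}(m_i-m_k)(\phi_i-\phi_k)K_{ik}$. Given $X_i$, the terms $K_{ik}/n$, $k\ne i$, are independent and bounded by $C/N$, and their means have a bounded sum. So $n^{-1}\sum_{k\ne i}K_{ik}=O_\prec(1)$. The same holds with $|u|K(u)$ in place of $K(u)$.

Since $|m_i-m_k|\le C|(X_i-X_k)^\top\beta|+C|\theta||W_{ik}|$, deleting one observation changes $G_n^m$ by $O_\prec\{(h+|\theta|)/n\}$. Therefore
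$$G_n^m-EG_n^m=O_\prec\{n^{-1/2}(h+|\theta|)\}.$$
Moreover, $EG_n^m=\frac{n-1}{2n}E\int K(u)\Psi(hu-\theta^\top W_{12})\,du$, where
$$\Psi(x)=\int\{m(z+x)-m(z)\}\{\phi(z+x,W_1)-\phi(z,W_2)\}f(z+x\mid W_1)f(z\mid W_2)\,dz.$$
By (6), $\|\Psi(x)-\Psi(x')\|\le C(1+|x|)|x-x'|$, and
$$\Psi(x)=x\int m'(z)\{\phi(z,W_1)-\phi(z,W_2)\}f(z\mid W_1)f(z\mid W_2)\,dz+O(x^2).$$
It follows that $EG_n^m=D\theta+O(h^2+|\theta|^2+|\theta|/n)$. It also follows that $EG_n^m$ converges uniformly to the continuous function
$$\tfrac12E\Psi(-\theta^\top W_{12})=E[\{Y-E(Y\mid X^\top\beta)\}f_\beta(X^\top\beta)\phi(X)],$$
where $f_\beta$ is the density of $X^\top\beta$. By Assumption 1.1 and the density of $\mathcal H$, this function vanishes only at $\theta=0$.

*The error part.* Let $A_\theta(X_1)=E\{(\phi_1-\phi_2)K_{12}(\theta)\mid X_1\}$. With $t=\sqrt n\,\theta$, put
$$B_i(t)=\frac{\sqrt N}n\sum_{k\ne i}\{(\phi_i-\phi_k)K_{ik}(\theta)-A_\theta(X_i)\}.$$
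Then
$$\sqrt n\,G_n^\varepsilon=\frac{n-1}{n^{3/2}}\sum_i\varepsilon_iA_\theta(X_i)+N^{-1/2}R_n(t).$$
Given $X_i$, the summands of $B_i$ are independent, centered and bounded, with bounded total variance. So $B_i=O_\prec(1)$, and conditioning on the covariates gives $R_n=O_\prec(1)$.

The functions $A_\theta$ and $A$ are bounded. The substitution $Z_2=Z_1+\theta^\top W_{12}+hu$ and (6) give $E\|A_\theta-A\|^2\le C(h+|\theta|)$. Rosenthal's inequality now yields (2).

These bounds also show that $\sup_\theta\|G_n-EG_n\|=O_\prec(n^{-1/2})$. Hence $\widehat\theta$ is consistent. Since $\|G_n(\widehat\theta)\|\le\|G_n(0)\|$ and $D$ is injective, $|\widehat\theta|\le Ch^2+O_\prec(n^{-1/2})$ with probability tending to one.

*The covariances.* Suppose that $N\le L$. Deleting observation $j$ changes the $B_i$, $i\ne j$, by a total of at most $C\sqrt N(1+n^{-1}\sum_{i\ne j}K_{ij})=O_\prec(1)$. Thus
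$$n^{-1}\sum_i\sigma^2(X_i)\langle a,B_i(t)\rangle\langle a',B_i(t')\rangle$$
is within $O_\prec(n^{-1/2})$ of its mean. Up to $O(h)$, this mean is
$$hE\big[\sigma^2(X_1)\{a(X_1)-a(X_2)\}\{a'(X_1)-a'(X_2)\}K_{12}(\theta)K_{12}(\theta')\big].$$
The same substitution and (6) turn it into $\langle a,\Gamma\{(t-t')/b\}a'\rangle+O(h+|\theta|)$. The covariances involving $S_n$ concentrate in the same way, and the mixed ones have mean zero because $E(B_i\mid X_i)=0$. ∎

**Proof of Lemma 6.** (a) We have $\langle a,\Gamma a\rangle=\kappa(0)E(fv\bar a^2)$, which is comparable to $E(f\bar a^2)$. By Assumption 1.3, $E[\kappa\{s^\top(W-W')\}\mid X]\le C/|s|$. Together with $\{a(X)-a(X')\}^2\le2\bar a(X)^2+2\bar a(X')^2$, this gives $\Gamma(s)\le(C/|s|)\Gamma$.

Next choose $c_0>0$ such that $\Pr\{|u^\top(W-W')|\le c_0\mid X\}\le1/4$ for all unit $u$. Given $Z$, the mean of $\{a(X)-a(X')\}^2$ is $2E(\bar a^2\mid Z)$. The event $\{|u^\top(W-W')|\le c_0\}$ contributes at most half of it. Since $\kappa(0)-\kappa(x)\ge c\min(x^2,1)$, we obtain $\Gamma-\Gamma(s)\ge c\min(|s|^2,1)\Gamma$.

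(b) By Assumption 1.4, the directional derivatives of $\phi$ of order $j$ have norm at most $C^jj!$. Cover $\{|x|\le l\}$ by $Cl^p$ balls of small fixed radius. Let $\mathcal H_l$ be spanned by the Taylor coefficients of $\phi$ of order at most $l$ at their centers. This gives the first claim.

Since $|X|$ has an exponential moment, $E\,\mathrm{dist}^2\{\phi(X),\mathcal H_l\}\le Ce^{-cl}$. The trace of $\Gamma$ on $\mathcal H_l^\perp$ obeys the same bound, which gives the decay of the eigenvalues. Their number is infinite by the next paragraph.

(c) Let $\mathcal L$ be the Hilbert space of functions $g(X)$ with $E(g\mid Z)=0$ and squared norm $\kappa(0)E(fvg^2)$. It is infinite-dimensional by Assumption 1.3. The map $T:\mathcal H\to\mathcal L$, $Ta=\bar a$, has dense range, and $\Gamma=T^*T$. So the $u_j=\lambda_j^{-1/2}Te_j$ form an orthonormal basis of $\mathcal L$.

The components of $g_*=-\psi/\kappa(0)$ belong to $\mathcal L$, and
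$$\langle g_*,Ta\rangle_{\mathcal L}=-E(fm'W\bar a)=D^*a.$$
Writing $g_*=\sum_jd_ju_j$ gives the expansion of $D$, with $I=J_*/\kappa(0)$. This matrix is positive definite because $D$ is injective.

Next, $\langle a,S_n\rangle=n^{-1/2}\sum_i\varepsilon_if(Z_i)\bar a(X_i)$ has variance at most $C\|Ta\|_{\mathcal L}^2$. This gives the expansion of $S$, where $(\zeta_j)$ has covariance at most $C\,\mathrm{Id}$. Also,
$$\tau_k(S_n)=-I^{-1}n^{-1/2}\sum_i\varepsilon_if(Z_i)\sum_{j\le k}d_ju_j(X_i),$$
which tends to $U_n$ in $L^2$, uniformly in $n$.

Finally, let $(\zeta_j')$ be an independent centered Gaussian sequence with covariance $C\,\mathrm{Id}-\mathrm{cov}(\zeta)$. Each of the two sequences $(\zeta_j\pm\zeta_j')$ has independent, identically distributed entries. Hence both series $\sum_jd_j(\zeta_j\pm\zeta_j')$ converge almost surely, and so does their average. The bound $\zeta_j^2=O(j)$ follows from the Borel–Cantelli lemma. ∎

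**Proof of Lemma 7.** We argue conditionally on $S$, on which constants may depend. The unconditional statements then follow from Fatou's lemma. In case (ii) we take $\delta<1/2$, and the constants do not depend on $\delta$.

The Gaussian tail bound for suprema [2], applied on unit cubes, shows that the event
$$\mathcal E=\Big\{\sup_{|s|\le n}\max(\|\nabla R(s)\|,\|\nabla^2R(s)\|)\le L\Big\}\tag{7}$$
has probability at least $1-e^{-cL^2}$. Since $\Gamma(s)$ is even in $s$, $\nabla R(s)$ is independent of $R(s)$.

Let $\mathcal U$ be the unit ball centered at $t_*$, and define
$$F(t)=\sqrt N\|\mathbb G(t)\|,\qquad\pi(t,\rho)=\Pr\{F(t)\le\rho\},\qquad\Pi(\rho)=\int_{\mathcal U}\pi(t,\rho)\,dt.$$
For fixed $t$, with independent standard normal $\xi_j$,
$$F^2(t)=\sum_j\lambda_j(\xi_j+\mu_j)^2,\qquad\mu_j=\sqrt N(\zeta_j+d_j^\top t).$$

*Step 1: dependence on the radius.* Gaussian measures are log-concave, and integration preserves log-concavity [2, 17]. So $\pi$ is log-concave in $(t,\rho)$, and $\Pi$ is log-concave. Both are continuously differentiable in $\rho$, since the characteristic function of $F^2$ at $x$ is bounded in modulus by $\prod_j(1+4\lambda_j^2x^2)^{-1/4}$.

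For $t$ in a compact set, every $j$, and $\rho\le1$,
$$\pi(t,C\sqrt N)\ge\tfrac12,\qquad\pi(t,\rho)\le C_j\rho^j,\qquad-\ln\pi(t,\rho)\le CN\ln^{4p}(L/\rho).\tag{8}$$
The first bound is Markov's inequality. The second uses the density of the first $j$ coordinates.

For the third, note that $\mu_j^2\le CjN$ and take $k=\lceil C\ln^{2p}(L/\rho)\rceil$. By Lemma 6(b), the terms of $F^2$ with $j>k$ sum to at most $\rho^2/2$ with probability at least $1/2$. The other terms do so if $|\xi_j+\mu_j|\le c\rho$ for all $j\le k$. This has probability at least $\prod_{j\le k}c\rho e^{-\mu_j^2}$, which proves the bound.

Put $\alpha(\rho)=\rho/(\ln\Pi)'(\rho)$, a positive continuous function, and $\gamma=4p+2$. Concavity of $\ln\Pi$ gives, for large $n$,
$$\Pi(\rho')\le\Pi(\rho)\exp\{(\rho'^2-\rho^2)/(2\alpha(\rho))\}\quad\text{for all }\rho,\rho'>0,\tag{9}$$
$$\alpha(\rho)\ge\rho^2L^{-\gamma}\quad\text{if }\rho\ge1/n,\tag{10}$$
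$$\rho\le C\sqrt N\ \text{ and }\ \alpha(\rho)\le C\rho\sqrt N/L\le CN/L\quad\text{if }\Pi(\rho)\le n^{-q/6}.\tag{11}$$
Indeed, (9) follows from the tangent inequality and $\rho(\rho'-\rho)\le(\rho'^2-\rho^2)/2$. For (10), compare the radii $\rho/2$ and $\rho$, using (8). For (11), compare $\rho$ and $C\sqrt N$. Statements (9) and (11) also hold for $\pi(t,\cdot)$, uniformly on compact sets, with $\alpha_t(\rho)=\rho/\partial_\rho\ln\pi(t,\rho)$.

*Step 2: dependence on $t$.* The classical recursion for noncentral chi-square laws, which is checked by Laplace transforms, reads
$$\partial\pi/\partial\mu_j=-\mu_j\Pr(F^2\le\rho^2<F^2+\lambda_j\chi_2^2),$$
where $\chi_2^2$ is an independent chi-square variable with two degrees of freedom. By the Cameron–Martin formula [2], $\pi$ is differentiable under square-summable shifts of $(\mu_j)$. Since $\chi_2^2$ is exponential, we obtain
$$\nabla_t\ln\pi(t,\rho)=-N\sum_jw_jd_j(\zeta_j+d_j^\top t),\qquad w_j=E\big\{e^{-(\rho^2-F^2)/(2\lambda_j)}\mid F\le\rho\big\}.\tag{12}$$
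The weights satisfy $1\ge w_1\ge w_2\ge\cdots\ge0$. By Abel summation and Lemma 6(c), the series in (12) converges uniformly over all such weights and over $t$ in compact sets. In particular, $|\nabla_t\ln\pi|\le CN=o(L)$ on compact sets.

Suppose that $\Pi(\rho)\le n^{-q/5}$. Then $\pi(t,\rho)\le n^{-q/6}$ on compact sets, and (11) gives $\alpha_t(\rho)\le CN/L\to0$. By (9), $E(\rho^2-F^2\mid F\le\rho)\le2\alpha_t(\rho)$. Hence $w_j\ge1-\alpha_t(\rho)/\lambda_j\to1$ for each $j$. Integrating (12) yields
$$N^{-1}\ln\frac{\pi(t,\rho)}{\pi(t_*,\rho)}\to-\tfrac12(t-t_*)^\top I(t-t_*),$$
uniformly on compact sets and over such $\rho$.

In case (i), it follows that $\Pi(\rho)\ge\pi(t_*,\rho)e^{-o(N)}$. Concavity in $t$ also gives $\pi(t,\rho)\le\pi(t_*,\rho)e^{-cN|t-t_*|}$ for $|t-t_*|\ge\delta/2$. In case (ii), the values of $\pi(\cdot,\rho)$ on $\mathcal U$ are comparable, because $N$ is bounded.

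Let $\mathcal A$ be the set in the statement, and $\mathcal A^+$ the $b$-neighbourhood of $t_*+\mathcal A$. We have shown that, whenever $\Pi(\rho)\le n^{-q/5}$,
$$\int_{\mathcal A^+}\pi(t,\rho)\,dt\le\Theta\,\Pi(\rho),\qquad\Theta=\begin{cases}e^{-cN}&\text{in case (i)},\\ C\delta^q&\text{in case (ii)}.\end{cases}\tag{13}$$

*Step 3: choice of a level.* Let $\Lambda=e^{\sqrt N}$ in case (i), and $\Lambda=\delta^{-q/2}$ in case (ii). Recall that $b=n^{-1/2}N$, and consider the continuous function $\Pi(\rho)/\{b^q\alpha(\rho)^{q/2}\}$. At $\rho=n^{-1/200}$ it tends to zero, by (8) and (10). At the larger radius where $\Pi=n^{-q/4}$ it exceeds $\Lambda$, by (11). So there is an $r$ such that, with $\alpha=\alpha(r)$,
$$\Pi(r)=\Lambda b^q\alpha^{q/2},\qquad r\ge n^{-1/200},\qquad n^{-q}\le\Pi(r)\le n^{-q/4}.\tag{14}$$

Call $r$ *small* if $r\le L^{-3\gamma-6}$. If $r$ is not small, (8) and (14) force $N\ge\sqrt L$. We are then in case (i), and $\Lambda$ exceeds every fixed power of $L$.

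*Step 4: the level is reached.* We apply the second moment method to $\mathcal V=\int_{\mathcal U}\mathbf 1\{F(t)\le r\}\,dt$, whose mean is $\Pi(r)$. Write a pair of points of $\mathcal U$ as $t\pm bu/2$, with $t\in\mathcal U$.

Nelson's inequality [14] states the following. If all correlations between linear functionals of two jointly Gaussian elements are at most $\varrho$ in absolute value, then events $E_1,E_2$ determined by the respective elements satisfy
$$\Pr(E_1\cap E_2)\le\{\Pr(E_1)\Pr(E_2)\}^{1/(1+\varrho)}.$$
For $|u|>L^2$, Lemma 6(a) allows $\varrho=C/L^2$. By Jensen's inequality and $\Pi(r)\ge n^{-q}$, these pairs contribute at most $\{1+o(1)\}\Pi(r)^2$ to $E\mathcal V^2$.

If $r$ is not small, the pairs with $|u|\le L^2$ contribute at most $Cb^qL^{2q}\Pi(r)$. This is $o\{\Pi(r)^2\}$, by (10), (14) and the size of $\Lambda$.

Suppose now that $r$ is small, and first let $r^{2/3}\le|u|\le L^2$. By Lemma 6(a), the conditional covariance of $R$ at one point, given its value at the other, is at least $c\min(|u|^2,1)\Gamma$. Using $6q$ coordinates, the conditional probability of $\{F\le r\}$ is at most $Cr^{2q}$. These pairs contribute at most
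$$Cb^qL^{2q}r^{2q}\Pi(r)\le Cb^q\alpha^{q/2}\Pi(r).$$

Next let $|u|\le r^{2/3}$. On $\mathcal E$,
$$\sqrt N\,\mathbb G(t\pm bu/2)=\sqrt N\,\mathbb G(t)\pm\tfrac12\nabla R(t/b)u+O(Lr^{4/3}).$$
If $F\le r$ at both points, the parallelogram identity and (10) give
$$F^2(t)+\tfrac14\|\nabla R(t/b)u\|^2\le r^2+CLr^{7/3}\le r^2+\alpha.$$
The two terms on the left are independent. By Lemma 6(a), the covariance of $\nabla R(0)u$ is at least $c|u|^2\Gamma$. Using (9), and then $q+1$ coordinates, the probability of this event integrates over $t\in\mathcal U$ to at most
$$C\,\Pi(r)\,E\exp\{-\|\nabla R(0)u\|^2/(8\alpha)\}\le C\,\Pi(r)(1+|u|^2/\alpha)^{-(q+1)/2}.$$
Integration in $u$ gives another contribution of at most $Cb^q\alpha^{q/2}\Pi(r)$. The contribution of $\mathcal E^c$ is $o\{\Pi(r)^2\}$.

Whether or not $r$ is small, (14) and Chebyshev's inequality now yield
$$\Pr\Big(\inf_{\mathcal U}F>r\Big)\le C/\Lambda+o(1).\tag{15}$$

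*Step 5: a slightly higher level is not reached on $t_*+\mathcal A$.* Put $H(t)=2+\|\nabla R(t/b)\|$ if $r$ is small, and $H(t)=3L$ otherwise. In either case $H(t)$ is independent of $F(t)$.

Suppose that $\mathcal E$ holds and that $F^2(t_0)\le r^2+\alpha$ for some $t_0\in\mathcal T\cap(t_*+\mathcal A)$. Consider $x(u)=\sqrt N\,\mathbb G(t_0+bu)$ on the ball $|u|\le\sqrt\alpha/H(t_0)$. There,
$$\|\nabla^2(\|x\|^2)\|\le2\|\nabla x\|^2+2L\|x\|\le2H(t_0)^2,\qquad H(t_0+bu)\ge H(t_0)/2.$$
If $r$ is not small, this follows from $\|\nabla x\|\le L+1$ and $\|x\|\le L$. If $r$ is small, (11) gives $\alpha\le r$. Then $L\|x\|=o(1)$, and $\nabla x=\nabla R(t_0/b)+o(1)$ on the ball.

Consequently, $\|x(u)\|^2+\|x(-u)\|^2\le2\|x(0)\|^2+2\alpha$. Thus $\|x\|^2\le r^2+2\alpha$ on at least half of the ball, and
$$\int_{\mathcal A^+}H(t)^q\,\mathbf 1\{F^2(t)\le r^2+2\alpha\}\,dt\ge cb^q\alpha^{q/2}.$$
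By (9), $\Pi(\sqrt{r^2+2\alpha})\le e\,\Pi(r)\le n^{-q/5}$. So by (13) and (14), the integral has mean at most $e\,E\{H(0)^q\}\Theta\Lambda b^q\alpha^{q/2}$. Markov's inequality gives
$$\Pr\Big\{\inf_{\mathcal T\cap(t_*+\mathcal A)}F^2\le r^2+\alpha\Big\}\le C\,E\{H(0)^q\}\,\Theta\Lambda+o(1).\tag{16}$$

Here $E\{H(0)^q\}$ is bounded if $r$ is small, and is at most $\Lambda$ otherwise. The bounds (15) and (16) therefore tend to zero in case (i). In case (ii), their upper limits are at most $C\delta^{q/2}$. Finally, (10) and (14) give
$$N^{-1/2}\big(\sqrt{r^2+\alpha}-r\big)\ge N^{-1/2}r/(3L^\gamma)>n^{-1/100}$$
for large $n$. This proves both statements. ∎
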